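# THE LARGEST DERIVATIVES OF WEIGHTED PROJECTORS AND LEAST SQUARES FITTING BY EXPONENTIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\Phi(\alpha)$ be a twice continuously differentiable $m\times n$ matrix function of rank $n<m$ on a connected open set. Let $P_W(\alpha)$ be the orthogonal projector on the range of $W\Phi(\alpha)$, where $W$ is positive diagonal. We ask how large the derivatives of $P_W$ can be made by the choice of $W$. The first derivative is locally bounded, uniformly in $W$, precisely when each maximal minor of $\Phi$ vanishes everywhere or nowhere. In that case we give exact formulas, in terms of these minors, for the suprema over $W$ of the increment of $P_W$ and of its first two derivatives.

For real exponentials $e^{\alpha_jt}$, sampled at points spanning an interval of length $T$, we obtain

$$\|DP_W[h]\|\le \tfrac12T\|h\|_\infty,\qquad \|D^2P_W[h,h]\|\le \tfrac12T^2\|h\|_\infty^2 .$$

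Moreover, $P_W$ extends holomorphically to $\|\operatorname{Im}\alpha\|_\infty<\pi/2T$, with norm at most $\sec(T\|\operatorname{Im}\alpha\|_\infty)$. These bounds do not depend on the weights or on the number and separation of the exponents. As bounds valid for all weights, they and the width $\pi/2T$ are best possible.

## 1. Introduction

The variable projection method of Golub and Pereyra [4] removes the linear parameters from a least squares problem. Given data $(t_i,y_i)$, weights $w_i>0$, $i=1,\dots,m$, and a model $\sum_{j=1}^n a_j\varphi_j(\alpha;t)$, one sets $\{\Phi(\alpha)\}_{i,j}=\varphi_j(\alpha;t_i)$ and $W=\operatorname{diag}(w_i)$, and minimizes

$$r_2(\alpha)=\|P_W^\perp(\alpha)Wy\|^2 . \tag{1.1}$$

Here $P_W$ is the orthogonal projector on the range of $A=W\Phi$, and $P_W^\perp$ is its complement. The method rests on the formula [4, (4.14a)]

$$DP_W[h]=X+X^T,\qquad X=P_W^\perp\,DA[h]\,A^+ , \tag{1.2}$$

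which gives $\|DP_W[h]\|=\|X\|\le\|DA[h]\|\,\|A^+\|$. This estimate can become arbitrarily large with the spread of the weights. For sums of exponentials, the first test problem of [4], it also becomes infinite when two exponents meet.

In this paper we ask how large the derivative can really be, when the weights are chosen as badly as possible. A weight tending to zero discards an observation, so the question includes the choice of sample points.

Norms without a subscript are Euclidean or spectral. For a real or complex matrix $A$ with $A^TA$ nonsingular we put $P_A=A(A^TA)^{-1}A^T$, with no complex conjugation. For a set $I$ of $n$ row indices, $A_I$ is the corresponding minor, and $\Delta_I(\alpha)=\Phi(\alpha)_I$. The letter $W$ always denotes a positive diagonal matrix. A prime denotes differentiation along $\alpha+sh$ at $s=0$.

We shall use two hypotheses.

**H-1.** $\Phi$ is real, twice continuously differentiable and of rank $n<m$ on a connected open set $\Omega\subset\mathbb R^k$.

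**H-2.** Each minor $\Delta_I$ vanishes either everywhere or nowhere in $\Omega$.

The second strengthens the constant rank hypothesis of [4]. We shall see that it cannot be dispensed with.

Perturbation bounds for projectors in terms of $\|A^+\|$ go back to Wedin [13]. Recent analyses of variable projection, such as [6], likewise depend on conditioning or on separation. Bounds independent of $W$ for the weighted pseudoinverse of a fixed matrix were given by Stewart [11], Todd [12] and O'Leary [7]; see [3] for their connection with vectors of minimal support. Wei [14, 15] studied their stability and showed that the ranks of certain sets of rows must be preserved. The qualitative part of Theorem 2.1 is close to his results. For two matrices that differ only by a row scaling, our bound for the increment is Wielandt's inequality [2]. The exact formulas, the theorem on complex matrices and the constants for exponentials appear to be new.

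The results are stated in Section 2. Section 3 collects two tools, Section 4 treats general models, and Section 5 treats exponentials. Section 6 gives a consequence for Marquardt's method, and Section 7 returns to the test problems of [4].

## 2. A class of separable problems whose projectors have bounded derivatives

Call $I$ a *basis* if its minor is not zero. Two bases are *adjacent*, written $I\sim J$, if they have $n-1$ indices in common. For such a pair let

$$L_{IJ}=\log|\Delta_I/\Delta_J| .$$

A maximum over no pairs is taken to be zero.

A *family of the first kind* is the set of all bases containing a given set of $n-1$ indices. A *family of the second kind* is the set of all bases contained in a given set of $n+1$ indices. Only nonempty families are considered. For real numbers $a,c$ put

$$\lambda_I=a+\frac{\Delta_I'}{\Delta_I},\qquad \mu_I=c+2a\frac{\Delta_I'}{\Delta_I}+\frac{\Delta_I''}{\Delta_I}, \tag{2.1}$$

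and for a family $\mathcal F$ define

$$M_{\mathcal F}=\min_{a,c}\ \max_{I\in\mathcal F}N(\lambda_I,\mu_I),\qquad N(\lambda,\mu)=\lambda^2+\sqrt{\lambda^4+\mu^2}. \tag{2.2}$$

**Theorem 2.1.** *Assume H-1 and H-2. For $\alpha,\beta\in\Omega$ and any real direction $h$:*

(a) $\displaystyle \sup_W\|P_W(\alpha)-P_W(\beta)\|=\tanh\Big(\tfrac12\max_{I\sim J}|L_{IJ}(\alpha)-L_{IJ}(\beta)|\Big)$;

(b) $\displaystyle \sup_W\|P_W'\|=\tfrac12\max_{I\sim J}|L_{IJ}'|$;

(c) $\displaystyle \sup_W\|P_W''\|=\max_{\mathcal F}M_{\mathcal F}$, *the maximum being over families of both kinds.*

*If H-1 holds and H-2 fails, then $\sup_W\|DP_W\|$ is unbounded on every neighborhood of some point of $\Omega$.*

Higher derivatives will be reached through complex parameters. The projector is then oblique, and the phases of the minors govern its norm.

**Theorem 2.2.** *Let $A$ be a real $m\times n$ matrix of rank $n<m$. Let $B$ be a complex matrix of the same size with $B_I=\rho_IA_I$, $\rho_I\ne0$, for all $I$. Suppose that*

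$$\omega=\max_{I\sim J}|\operatorname{Arg}(\rho_I/\rho_J)|<\pi/2 .$$

*Then $B^TW^2B$ is nonsingular for every $W$, and $\sup_W\|P_{WB}\|=\sec\omega$.*

Now let $t_1<\dots<t_m$, $T=t_m-t_1$ and $k=n<m$. For the *exponential model* we take $\varphi_j(\alpha;t)$ to be the divided difference of $z\mapsto e^{zt}$ at $\alpha_1,\dots,\alpha_j$. These functions are entire in $\alpha$. For distinct exponents they span the same space as the $e^{\alpha_jt}$. At a repeated exponent they supply $te^{\alpha_jt}$, and so on. Write $\Lambda=\operatorname{diag}(t_i)$ and $\mathbf 1=(1,\dots,1)^T$.

**Theorem 2.3.** *For the exponential model, (a)–(c) hold for every $W$.*

(a) *For real $\alpha,\beta,h$,*

$$\|P_W(\alpha)-P_W(\beta)\|\le\tanh\big(\tfrac12T\|\alpha-\beta\|_\infty\big),\quad \|P_W'\|\le\tfrac12T\|h\|_\infty,\quad \|P_W''\|\le\tfrac12T^2\|h\|_\infty^2 . \tag{2.3}$$

(b) *$P_W$ is holomorphic in the tube $\|\operatorname{Im}\alpha\|_\infty<\pi/2T$, and there*

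$$\|P_W(\alpha)\|\le\sec\big(T\|\operatorname{Im}\alpha\|_\infty\big). \tag{2.4}$$

*For real $\alpha,h$ and all $q\ge1$,*

$$\|P_W^{(q)}\|\le e\,(q+1)!\,\big(2T\|h\|_\infty/\pi\big)^q . \tag{2.5}$$

(c) *At each real $\alpha$,* $\ \max_{\|h\|_\infty\le1}\|P_W'\|=\|P_W^\perp\Lambda P_W\|$.

(d) *Whatever the sample points and $n$, the supremum over $W$ gives equality in (2.3) and (2.4) when $\alpha-\beta$, $h$ and $\operatorname{Im}\alpha$, respectively, are multiples of $\mathbf 1$. In any wider tube, $P_W$ has a pole for some $W$. For real $\alpha$ and $h=\mathbf 1$,*

$$\sup_W\|P_W^{(q)}\|\ge\tfrac12E_qT^q,\qquad\text{where}\quad \sec x+\tan x=\sum_q E_q\,x^q/q!\,.$$

Since $E_q\sim2\,q!\,(2/\pi)^{q+1}$, the bound (2.5) is within a factor $O(q)$ of the best possible. The first two theorems are proved in Section 4, and the third at the end of Section 5.

## 3. Elementary vectors and extreme weights

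Let $A$ have rank $n$, and let $Z$ be a set of $n-1$ row indices. Define $e_Z(i)$ as the determinant formed by the rows of $A$ in $Z$, followed by row $i$. The vector $e_Z$ lies in the range of $A$ and vanishes on $Z$. Its other components are $\pm A_{Z\cup i}$, with signs independent of $A$. We consider only those $Z$ for which $e_Z\ne0$.

A real vector $u$ *conforms* to $f$ if $u_if_i>0$ whenever $u_i\ne0$.

**Lemma 3.1** (Rockafellar [9]). *If $A$ is real, every $f$ in its range is a sum $\sum_Z c_Ze_Z$ whose terms all conform to $f$.*

The result in [9] is stated for vectors of minimal support. Such a vector vanishes on a set of rows of rank $n-1$, so it is a multiple of some $e_Z$.

**Lemma 3.2.** *Let $C=\operatorname{diag}(\xi_i)$ be nonnegative, and suppose that $v=Ce_Z$ satisfies $v^Tv\ne0$. Let $W_\varepsilon$ have entries $1/\varepsilon$ on $Z$ and $\xi_i+\varepsilon$ elsewhere. Then, as $\varepsilon\to0$,*

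$$P_{W_\varepsilon A}\to \Pi_Z+P_v ,$$

*where $\Pi_Z$ is the coordinate projector on $Z$. If $A$ depends on parameters, the convergence is locally uniform, together with all the continuous derivatives that $A$ possesses.*

*Proof.* The quantity $\varepsilon^{n-1}(W_\varepsilon A)_I$ is a polynomial in $\varepsilon$. At $\varepsilon=0$ it equals $\xi_iA_I$ if $I=Z\cup i$, and zero if $I\not\supset Z$. Up to a common sign, these are the minors of the matrix whose columns are the coordinate vectors of $Z$ and $v$. By the Cauchy–Binet formula, a projector is a homogeneous rational function of degree zero in the minors, with their sum of squares as denominator. This denominator tends to $v^Tv\neq0$. ∎

## 4. Fréchet derivatives of weighted projectors

Replacing $\Phi$ by $W\Phi$ multiplies each minor by a positive constant. This changes none of the right-hand sides in Theorems 2.1 and 2.2. Hence all upper bounds may be proved with unit weights, and we then write $P$ for $P_W$.

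We begin with the second derivative. The number $N(\lambda,\mu)$ is the largest eigenvalue of a $2\times2$ matrix:

$$N(\lambda,\mu)=\max_{u^2+v^2\le1}\big(2\lambda^2u^2-2\mu uv\big). \tag{4.1}$$

In particular $N$ is convex. Note also the meaning of (2.1). If $\gamma(s)$ is a scalar function with $\gamma(0)=1$, $\gamma'=a$ and $\gamma''=c$, then

$$(\gamma\Delta_I)'=\lambda_I\Delta_I,\qquad(\gamma\Delta_I)''=\mu_I\Delta_I .$$

**Lemma 4.1.** *Assume H-1 and H-2, and let $M$ be the largest $M_{\mathcal F}$ among families of the first kind. Then $-y^TP_W''y\le M\|y\|^2$ for all $y$ and $W$, and $\sup_W\|P_W''\|\ge M$.*

*Proof.* Write $y=f+g$ with $f=Py$, and decompose $f=\sum c_Ze_Z$ by Lemma 3.1. For each $Z$ choose $\gamma_Z(s)$ with the values $a,c$ that are optimal in (2.2). The vector

$$f(s)=\sum_Z c_Z\gamma_Z(s)\,e_Z(s)$$

lies in the range of $\Phi(\alpha+sh)$.

Because the terms conform to $f$, we have $f_i'=\lambda_if_i$ and $f_i''=\mu_if_i$, where $(\lambda_i,\mu_i)$ is a convex combination of pairs at which $N\le M$. If $f_i=0$, then $f_i(s)\equiv0$ by H-2, and we take $\lambda_i=\mu_i=0$. In either case $N(\lambda_i,\mu_i)\le M$.

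Now $y^TP^\perp(\alpha+sh)y\le\|y-f(s)\|^2$, with equality at $s=0$. Comparing second derivatives and using (4.1),

$$-y^TP''y\le2\|f'\|^2-2g^Tf''=\sum_i\big(2\lambda_i^2f_i^2-2\mu_if_ig_i\big)\le M\|y\|^2 . \tag{4.2}$$

For the lower bound we may assume $M>0$. Let $Z$ define a family attaining $M$, and index its members $Z\cup i$ by $i$. The set

$$K=\Big\{(p,q):\ p_i=u_i^2,\ q_i=u_iv_i,\ \sum(u_i^2+v_i^2)\le1\Big\}$$

is compact. It is convex, since it is described by $p\ge0$ and $\sum(p_i+q_i^2/p_i)\le1$, with $q_i=0$ whenever $p_i=0$. The function

$$\Gamma=\sum_i(2p_i\lambda_i^2-2q_i\mu_i)$$

is linear in $(p,q)$ and convex in $(a,c)$. By (4.1), its maximum over $K$ is $\max_iN(\lambda_i,\mu_i)$. The minimax theorem therefore gives a point of $K$ at which $\Gamma\ge M$ for all $a,c$. At this point $u\ne0$. Also $u^Tv=\sum q_i=0$, because $c$ is arbitrary.

After changing the signs of some pairs $(u_i,v_i)$, we can write $u=Ce_Z$ with $C$ nonnegative diagonal. Put $y=u+v$, so that $\|y\|\le1$. The projection of $y$ on the line through $Ce_Z(s)$ has the form $f(s)=\gamma(s)Ce_Z(s)$, with $\gamma(0)=1$. Hence

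$$-y^TP_{Ce_Z}''\,y=\big(\|y-f(s)\|^2\big)''=\Gamma\ge M ,$$

where $\Gamma$ is evaluated at $a=\gamma'$, $c=\gamma''$. Lemma 3.2 completes the proof. ∎

**Proof of Theorem 2.1.** Let $d$ be the maximum appearing in (a). For fixed $Z$, the quotients $\rho_i=\Delta_{Z\cup i}(\beta)/\Delta_{Z\cup i}(\alpha)$, taken over bases, are positive. They satisfy $\max\rho_i\le e^d\min\rho_i$. With $\kappa_Z=2/(\max\rho_i+\min\rho_i)$ we get $|\kappa_Z\rho_i-1|\le\tanh(d/2)$.

Given $f=\sum c_Ze_Z(\alpha)$ as in Lemma 3.1, the vector $\tilde f=\sum c_Z\kappa_Ze_Z(\beta)$ lies in the range of $\Phi(\beta)$, and

$$|\tilde f_i-f_i|\le\tanh(d/2)\sum_Z|c_Ze_Z(i)|=\tanh(d/2)\,|f_i| .$$

Thus $\|P^\perp(\beta)P(\alpha)\|\le\tanh(d/2)$. The two ranges have equal dimension, so this norm equals $\|P(\alpha)-P(\beta)\|$. This is the upper bound in (a). That in (b) follows by taking $\beta=\alpha+sh$ and letting $s\to0$.

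For the lower bounds let $I=Z\cup i$ and $J=Z\cup j$, and apply Lemma 3.2 with $C$ supported on $\{i,j\}$. The problem reduces to the line through $(1,\pm we^{L_{IJ}})$ in the plane, with $w>0$ at our disposal.

Take $\log w=-\frac12(L_{IJ}(\alpha)+L_{IJ}(\beta))$. The sine of the angle between the lines at $\alpha$ and $\beta$ is then $\tanh\frac12|L_{IJ}(\alpha)-L_{IJ}(\beta)|$. If instead $\log w=-L_{IJ}(\alpha)$, the line turns with angular speed $\frac12|L_{IJ}'|$. This proves (a) and (b).

For (c), choose near $\alpha$ a twice continuously differentiable matrix $\Psi$ whose columns form a basis of the orthogonal complement of the range of $\Phi$. Then $P_{W^{-1}\Psi}=P_W^\perp$. The minor of $\Psi$ on the complement of $I$ is $\pm\kappa\Delta_I$, where the nonvanishing function $\kappa$ does not depend on $I$. So the families of the first kind for $\Psi$ correspond to those of the second kind for $\Phi$, and $\kappa$ is absorbed in $\gamma$. Applying Lemma 4.1 to both $\Phi$ and $\Psi$ gives (c).

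Finally, suppose H-2 fails. By connectedness, some $\Delta_I$ vanishes at a point $\alpha$ but not at points $\beta$ arbitrarily close to it. Give weight $1/\varepsilon$ to $I$ and weight $1$ to the other rows. Then $P_W(\beta)\to\Pi_I$, while the range of $W\Phi(\alpha)$ contains a fixed nonzero vector vanishing on $I$. So $\sup_W\|P_W(\alpha)-P_W(\beta)\|=1$ for all these $\beta$, which excludes a bound on $DP_W$ near $\alpha$. ∎

A complex vector has no decomposition like that of Lemma 3.1. We get around this by a topological argument.

**Proof of Theorem 2.2.** Let $e_Z$ and $e_Z^B$ be the vectors of Section 3 for $A$ and $B$. For fixed $Z$, the numbers $\rho_{Z\cup i}$ belonging to bases lie in a sector of opening $\omega$. Choose $\kappa_Z$ of modulus one that turns them into the convex sector $\Sigma=\{z:|\operatorname{Arg}z|\le\omega/2\}\cup\{0\}$.

For real $f$ in the range of $A$, consider the quotients $f_i/e_Z(i)$ on the support of $e_Z$. If all are positive, or all are negative, let $c_Z(f)$ be the one of least modulus. Otherwise let $c_Z(f)=0$. The function $c_Z$ is continuous and odd, and $c_Z(f)e_Z$ conforms to $f$. By Lemma 3.1, some $c_Z(f)$ is nonzero when $f\ne0$. Define

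$$F(f)=\sum_Zc_Z(f)\,\kappa_Z\,e_Z^B .$$

This is a continuous odd map into the range of $B$. Every term of the $i$-th component lies in $\operatorname{sign}(f_i)\,\Sigma$, so there is no cancellation. Therefore, for $f\ne0$,

$$F(f)\ne0,\qquad \operatorname{Re}\big(F^TF\big)\ge\cos\omega\,\|F\|^2 . \tag{4.3}$$

By Takagi's factorization of complex symmetric matrices, the range of $B$ has a Hermitian-orthonormal basis $U$ with

$$U^TU=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n\ge0 .$$

Write $F(f)=Uz(f)$. The map $f\mapsto(\operatorname{Re}z_1,\dots,\operatorname{Re}z_{n-1})$ is continuous and odd from a sphere $S^{n-1}$ to $\mathbb R^{n-1}$. By the Borsuk–Ulam theorem it vanishes at some point, and there

$$\operatorname{Re}\big(F^TF\big)=\sum_j\sigma_j\big((\operatorname{Re}z_j)^2-(\operatorname{Im}z_j)^2\big)\le\sigma_n\|F\|^2 .$$

With (4.3) this gives $\sigma_n\ge\cos\omega$. Hence $B^TB$ is nonsingular, and

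$$\|P_B\|=\|U(U^TU)^{-1}U^T\|=1/\sigma_n\le\sec\omega .$$

For the reverse inequality, which is trivial if $\omega=0$, apply Lemma 3.2 to a pair $I\sim J$ attaining $\omega$. Choose $C$ so that $v$ has two nonzero components of equal modulus. Then $\|P_v\|=\|v\|^2/|v^Tv|=\sec\omega$. ∎

## 5. Minors of exponential matrices

We now estimate the phases of the minors for the exponential model. The method is classical. It combines the zero count of Pólya and Szegő [8, Part III, Problem 206.2] with Descartes' rule applied in all directions, as in Schoenberg [10] and, recently, Anari [1]. What we need is the case of equality.

**Lemma 5.1.** *Let $G(z)=\sum_{j=0}^pc_je^{\tau_jz}$, with all $c_j\ne0$, $\tau_0<\dots<\tau_p$ and $\tau_p-\tau_0\le T$. Let $0\le\eta<\pi/2T$. Then $G$ has at most $p$ zeros in $|\operatorname{Im}z|\le\eta$, counted with multiplicity. If it has exactly $p$, then*

$$|\operatorname{Arg}(-c_j/c_{j-1})|\le\eta\,(\tau_j-\tau_{j-1}),\qquad j=1,\dots,p .$$

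*Proof.* Put $\psi_j=\operatorname{Arg}(-c_j/c_{j-1})$ and $d_j=\tau_j-\tau_{j-1}$. Let $|x|_\circ$ be the distance from $x$ to $2\pi\mathbb Z$. Choose $H\in(\eta,\pi/2T)$ so that $G$ has no zero on the lines $\operatorname{Im}z=\pm H$. Let $A_\pm$ be the increments of $\arg G$ along these lines, from left to right.

The extreme terms of $G$ dominate on distant vertical segments. By the argument principle, the number $\nu$ of zeros between the lines satisfies

$$2\pi\nu=2H\sum_j d_j+A_--A_+ . \tag{5.1}$$

For $0<\theta<\pi$, the function $\operatorname{Im}\big(e^{-\mathrm i\theta}G(x\pm\mathrm iH)\big)$ is a real exponential sum in $x$. By Descartes' rule, its number of real zeros is at most the number of sign changes in the sequence $\operatorname{Im}(e^{-\mathrm i\theta}c_je^{\pm\mathrm iH\tau_j})$, for almost every $\theta$.

Integrate over $\theta$. The zero count has integral at least $|A_\pm|$. The $j$-th possible sign change contributes the angle between two consecutive coefficients, which is $\pi-|\psi_j\pm Hd_j|_\circ$. Substituting in (5.1),

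$$2\pi\nu\le2\pi p-\sum_j\Big\{|\psi_j+Hd_j|_\circ+|\psi_j-Hd_j|_\circ-2Hd_j\Big\}.$$

Since $2Hd_j<\pi$, the triangle inequality on the circle shows that each brace is nonnegative, and vanishes only if $|\psi_j|\le Hd_j$. So $\nu\le p$, and $\nu=p$ forces $|\psi_j|\le Hd_j$ for all $j$. Let $H$ decrease to $\eta$. ∎

**Lemma 5.2.** *In the exponential model let $\eta=\|\operatorname{Im}\alpha\|_\infty<\pi/2T$. Then no $\Delta_I(\alpha)$ vanishes. If $I$ and $J$ differ by the exchange of $i$ and $j$, then*

$$|\operatorname{Arg}(\Delta_I/\Delta_J)|\le\eta\,|t_i-t_j| . \tag{5.2}$$

*Proof.* A linear relation $\sum c_i(\text{row }i)=0$ says that the divided differences of $G(z)=\sum c_ie^{t_iz}$ at $\alpha_1,\dots,\alpha_l$ vanish for all $l\le n$. So $G$ has the $n$ zeros $\alpha_1,\dots,\alpha_n$, with multiplicity. By Lemma 5.1, a nontrivial relation involves at least $n+1$ rows. Hence $\Delta_I\ne0$.

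Let $S=I\cup J=\{i_0<\dots<i_n\}$. The rows in $S$ satisfy the relation with coefficients $(-1)^l\Delta_{S\setminus i_l}$. The case of equality in Lemma 5.1 gives

$$|\operatorname{Arg}(\Delta_{S\setminus i_l}/\Delta_{S\setminus i_{l-1}})|\le\eta\,(t_{i_l}-t_{i_{l-1}}) .$$

Adding these inequalities between $i$ and $j$ gives (5.2). ∎

In particular, H-1 and H-2 hold on all of $\mathbb R^n$, and all minors have the same sign there.

**Corollary 5.3.** *With $I,J$ as above, let $\alpha,h$ be real, $\|h\|_\infty=1$ and $d=|t_i-t_j|$. Then*

$$|L_{IJ}'|\le d,\qquad |L_{IJ}''|\le T\big(d-L_{IJ}'^{\,2}/d\big). \tag{5.3}$$

*Proof.* Continue $L_{IJ}$ to the tube as the principal logarithm of $\Delta_I/\Delta_J$. By (5.2), the function

$$\chi(s)=\big(L_{IJ}(\alpha+sh)-L_{IJ}(\alpha)\big)/d$$

maps the strip $|\operatorname{Im}s|<\pi/2T$ into itself. The variable $\zeta=\tanh(Ts/2)$ carries this strip onto the unit disc. Hence

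$$\tanh(T\chi/2)=\chi'\zeta+(\chi''/T)\zeta^2+\cdots$$

maps the disc into itself. The Schwarz–Pick inequalities give $|\chi'|\le1$ and $|\chi''|/T\le1-\chi'^2$. ∎

The first inequality in (5.3) also follows from the monotonicity of quotients of generalized Vandermonde determinants; compare Khare and Tao [5, Proposition 1.11].

**Proof of Theorem 2.3.** We may take $\|h\|_\infty=1$.

(a) The first two inequalities follow from Theorem 2.1(a), (b) and $|L_{IJ}'|\le T$.

For the third, consider a family of either kind. Order its members by the index that is added or removed. Consecutive members differ by exchanges over distances $d_1,d_2,\dots$ with $\sum d_l\le T$. Let $L_l$ be the corresponding logarithms. Let $\ell$ and $b$ be the oscillations, over the family, of $(\log|\Delta_I|)'$ and $(\log|\Delta_I|)''$. By (5.3) and the Cauchy–Schwarz inequality,

$$b\le\sum_l|L_l''|\le T^2-T\sum_l L_l'^{\,2}/d_l\le T^2-\Big(\sum_l|L_l'|\Big)^2\le T^2-\ell^2 .$$

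Choose $a$ so that $|\lambda_I|\le\ell/2$ throughout the family. From (2.1),

$$\mu_I=\lambda_I^2+(\log|\Delta_I|)''+c-a^2 .$$

So $c$ can be chosen with $|\mu_I-\lambda_I^2+\ell^2/4|\le b/2$. Then

$$N(\lambda_I,\mu_I)\le2\lambda_I^2+|\mu_I|\le\lambda_I^2+\ell^2/4+b/2\le\tfrac12(\ell^2+b)\le\tfrac12T^2 ,$$

and Theorem 2.1(c) applies.

(b) Apply Theorem 2.2 with $A=\Phi(0)$ and $B=\Phi(\alpha)$. By Lemma 5.2, $\omega\le T\|\operatorname{Im}\alpha\|_\infty$. This gives the holomorphy and (2.4).

Cauchy's estimate on $|s|=r$ gives $\|P_W^{(q)}\|\le q!\,r^{-q}\sec Tr$. Take $Tr=\pi q/(2q+2)$. Then $\sec Tr\le q+1$ and $(1+1/q)^q\le e$, which gives (2.5).

(c) By continuity and symmetry we may assume $\alpha_1<\dots<\alpha_n$. We use the basis $A$ with columns $a_j=(w_ie^{\alpha_jt_i})_i$, all of whose minors are positive. Put

$$H=\operatorname{diag}(h_j),\qquad G=A^TA,\qquad R=A^T\Lambda P_W^\perp\Lambda A .$$

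In (1.2) we have $X=P_W^\perp\Lambda AHA^+$. So $\|X\|^2$ is the spectral radius of $HRHG^{-1}$.

The minors of $G$ are positive by Cauchy–Binet, so $(-1)^{j+l}\{G^{-1}\}_{j,l}>0$. Also

$$R_{jl}\det G=\det\big([A,\Lambda a_j]^T[A,\Lambda a_l]\big).$$

The column $\Lambda a_j$ is the limit of a difference quotient with exponent slightly larger than $\alpha_j$. Hence every maximal minor of $[A,\Lambda a_j]$ has sign $(-1)^{n-j}$ or is zero. By Cauchy–Binet again, $(-1)^{j+l}R_{jl}\ge0$.

Conjugation by $\operatorname{diag}((-1)^j)$ thus makes both $R$ and $G^{-1}$ nonnegative, and leaves $H$ unchanged. By the Perron–Frobenius comparison theorem, the spectral radius is largest for $h=\mathbf 1$. In that case $X=P_W^\perp\Lambda P_W$.

(d) We have $\Delta_I(\alpha+s\mathbf 1)=\Delta_I(\alpha)\exp(s\sum_{i\in I}t_i)$. Take $Z\subset\{2,\dots,m-1\}$, $I=Z\cup1$ and $J=Z\cup m$. Then Theorem 2.1(a) and Theorem 2.2 give equality in the first part of (2.3) and in (2.4).

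Now let $\alpha$ be real, and use Lemma 3.2 with $C$ supported on $\{1,m\}$ and $|v_1|=|v_m|$ at $s=0$. The nonconstant part of the limit of $P_W(\alpha+s\mathbf 1)$ is

$$\frac12\begin{pmatrix}1-\tanh Ts&\pm\operatorname{sech}Ts\\ \pm\operatorname{sech}Ts&1+\tanh Ts\end{pmatrix}.$$

Its $q$-th derivative at $0$ has norm $\frac12E_qT^q$, and $E_1=E_2=1$. It also has a pole at $s=\mathrm i\pi/2T$. The convergence is uniform on any small circle about this point. By the maximum principle, $P_{W_\varepsilon}$ has a pole inside that circle for small $\varepsilon$. ∎

## 6. Algorithmia. A safe Marquardt parameter

Consider the exponential model with real exponents, in exact arithmetic. Let $Y=\|Wy\|>0$, let $r=P_W^\perp Wy$, and let $K$ be the Jacobian of $r$. By (2.3), $\|K\|\le TY/2$, and for all $\alpha$ and $h$,

$$|r_2(\alpha+h)-r_2(\alpha)-\nabla r_2(\alpha)^Th|\le\tfrac14T^2Y^2\|h\|_\infty^2 . \tag{6.1}$$

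The Marquardt step of [4, Section 5], with identity scaling, solves $K^TKh+\nu^2h=-K^Tr$. Since $\nabla r_2=2K^Tr$, (6.1) gives

$$r_2(\alpha)-r_2(\alpha+h)\ge2\|Kh\|^2+\big(2\nu^2-\tfrac14T^2Y^2\big)\|h\|^2 . \tag{6.2}$$

Thus no step with $\nu\ge TY/\sqrt8$ increases $r_2$.

For $\nu=TY/2$ the right side of (6.2) is at least

$$\|Kh\|^2+\nu^2\|h\|^2\ \ge\ \frac{\|K^Tr\|^2}{2\nu^2}\ =\ \frac{\|\nabla r_2\|^2}{2T^2Y^2}.$$

Since $0\le r_2\le Y^2$, among the first $p$ iterates from any starting point there is one with

$$\|\nabla r_2\|\le TY^2\sqrt{2/p}\,.$$

This holds for every $n$, even if exponents collide along the way. It guarantees a small gradient, not a global minimum.

## 7. Test problems

The following are hand calculations. The first two concern the models used in [4].

**P1. Exponential fitting.** A constant term is an exponent held at zero, so Theorem 2.3 applies. The data printed in [4] have $T=320$. The initial and final exponents there differ by at most $0.00287$. The corresponding projectors therefore differ by at most $0.43$ in norm, however the data are weighted. With unit weights the safe value $TY/2$ is about $600$, whereas the successful run in [4] starts from $\nu=2.44$. The safe value should serve as a ceiling for an adaptive rule.

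**P2. Gaussian and Lorentzian peaks.** The functions $e^{-\gamma(t-\alpha_j)^2}$, with a common fixed $\gamma>0$, are exponentials up to row and column scaling. Theorem 2.3(a) holds for them with $2\gamma T$ in place of $T$.

Free widths behave differently. Take two Gaussians, or two Lorentzians, with free centers and widths and $m\ge3$. Place both centers at $(t_1+t_2)/2$, with different widths. The rank is two, but the minor on the first two rows vanishes. It ceases to vanish when one center is moved. So H-2 fails, and near this point there is no bound on $DP_W$ independent of the weights.

**P3. Partial fractions.** Let $\varphi_j=1/(t+\alpha_j)$, with distinct $\alpha_j>0$ and $0\le t_1<\dots<t_m$. Cauchy's determinant and Theorem 2.1(b) give

$$\max_{\|h\|_\infty\le1}\ \sup_W\|P_W'\|=\frac12\sum_{j=1}^n\Big(\frac1{t_1+\alpha_j}-\frac1{t_m+\alpha_j}\Big).$$

For exponents in a fixed bounded interval this grows in proportion to $n$. The absence of $n$ from Theorem 2.3 is therefore not a consequence of H-2 alone.

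We have not determined the best constants for exponentials beyond the second derivative. The lower bound $\frac12E_qT^q$ is exact for $q=1,2$, and we conjecture that it is exact for all $q$.

## REFERENCES

1. Anari, N., "Gårding's theorem for posynomials", arXiv:2607.09168 (2026).
2. Bauer, F. L., and A. S. Householder, "Some inequalities involving the euclidean condition of a matrix", Numer. Math. 2, pp. 308–311 (1960).
3. Ekbatani, F., B. Natura, and L. A. Végh, "Circuit imbalance measures and linear programming", in *Surveys in Combinatorics 2022*, Cambridge University Press (2022).
4. Golub, G. H., and V. Pereyra, "The differentiation of pseudoinverses and nonlinear least squares problems whose variables separate", Stanford University Report STAN-CS-72-261 (1972).
5. Khare, A., and T. Tao, "On the sign patterns of entrywise positivity preservers in fixed dimension", arXiv:1708.05197 (2017).
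6. Michelena, S., M. Ferreira Da Costa, and J. Picheral, "Local geometry of least squares for unmixing signals with parameter-dependent dictionaries", arXiv:2605.00585 (2026).
7. O'Leary, D. P., "On bounds for scaled projections and pseudoinverses", Linear Algebra Appl. 132, pp. 115–117 (1990).
8. Pólya, G., and G. Szegő, *Problems and Theorems in Analysis I*, Springer, Berlin (1972).
9. Rockafellar, R. T., "The elementary vectors of a subspace of $R^N$", in *Combinatorial Mathematics and its Applications*, pp. 104–127, University of North Carolina Press (1969).
10. Schoenberg, I. J., "Extensions of theorems of Descartes and Laguerre to the complex domain", Duke Math. J. 2, pp. 84–94 (1936).
11. Stewart, G. W., "On scaled projections and pseudoinverses", Linear Algebra Appl. 112, pp. 189–193 (1989).
12. Todd, M. J., "A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm", Oper. Res. 38, pp. 1006–1018 (1990).
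13. Wedin, P.-Å., "Perturbation theory for pseudo-inverses", BIT 13, pp. 217–232 (1973).
14. Wei, M., "Equivalent formulae for the supremum and stability of weighted pseudoinverses", Math. Comp. 66, pp. 1487–1508 (1997).
15. Wei, M., "On stable perturbations of the stiffly weighted pseudoinverse and weighted least squares problem", J. Comput. Math. 23, pp. 527–536 (2005).

**Key Words:** Projectors, Fréchet derivative, weighted least squares, variable projection, exponential fitting.
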